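\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{booktabs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Polynomial smoothers that attain the lower bound $1/4$ for a quantity arising in smoothed aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A quantity in the theory of smoothed aggregation, known to lie between $1/4$ and $4/9$, is the product of the smoothing and approximation constants of a Chebyshev smoother. We ask how far other polynomials of the same degree can lower this product. For every degree $\nu\geq5$ and every bound $s\leq1/2$ on the smoothing constant, we find the optimal trade-off. The value $1/4$ is attained. The price is a larger smoothing constant, by a factor that decreases with $\nu$ to an explicit number $\kappa_{\ast}\approx1.68$. We also find the exact degree at which a polynomial regularization method can reach the minimax error, for a source condition of order $1/2$.
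\end{abstract}

\section{Introduction}

The Chebyshev polynomials $T_{k}(t)=\cos(k\arccos t)$ owe their place in iterative methods to their extremal properties. Let $\mathcal{P}_{\nu}$ be the set of real polynomials $p$ of degree at most $\nu$ with $p(0)=1$, and put
\begin{equation}\label{consts}
\sigma(p):=\max_{t\in[0,1]}\sqrt{t}\,|p(t)|,\qquad C(p):=\sup_{t\in(0,1]}\frac{|1-p(t)|}{\sqrt{t}}.
\end{equation}
The least value of $\sigma$ on $\mathcal{P}_{\nu}$ is $\frac{1}{2\nu+1}$ (see, e.g.,~\cite{KS,Lottes}), and it is attained only by
\begin{displaymath}
\varphi_{\nu}(t)=\frac{(-1)^{\nu}T_{2\nu+1}(\sqrt{t})}{(2\nu+1)\sqrt{t}}.
\end{displaymath}

Smoothed aggregation algebraic multigrid uses $\varphi_{\nu}$ as a prolongator smoother. The numbers~\eqref{consts} are the best constants in the smoothing and approximation estimates
\begin{displaymath}
\|p(A)v\|_{A}\leq\sigma(p)\|v\|,\qquad\|v-p(A)v\|\leq C(p)\|v\|_{A}
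\end{displaymath}
for symmetric matrices $A$ with spectrum in $(0,1]$. The analysis of Brezina, Van\v{e}k, and Vassilevski~\cite{BVV} involves the product $\sigma(\varphi_{\nu})C(\varphi_{\nu})=\frac{C_{\nu}}{2\nu+1}$, where $C_{\nu}:=C(\varphi_{\nu})$. They bounded it by $2$, Guo and Xiang~\cite{GX} lowered the bound to $0.885$, and Xu and Zhang~\cite{XZ} showed that
\begin{equation}\label{old}
\frac{1}{4}\leq\frac{C_{\nu}}{2\nu+1}\leq\frac{4}{9}.
\end{equation}

The upper bound in~\eqref{old} is sharp, whereas all the values tabulated in~\cite{XZ} exceed $0.318$. In fact, the proof of the lower bound applies to every function $p$ with $\sigma(p)\leq\frac12$: it is an instance of Stechkin's bound for approximating an unbounded operator by bounded ones~\cite{Stechkin,BBK}. This raises a question. \textit{Can a polynomial attain the value $\frac14$, and how much smoothing must it give up?} More generally, we ask for the function
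\begin{equation}\label{Gamma}
\Gamma_{\nu}(s):=s\cdot\min\big\{C(p):p\in\mathcal{P}_{\nu},\ \sigma(p)\leq s\big\},\qquad\frac{1}{2\nu+1}\leq s\leq\frac12.
\end{equation}
The estimates above concern only its value at the left endpoint.

We solve this problem for all $\nu\geq5$. The function $\Gamma_{\nu}$ decreases strictly until it reaches $\frac14$ at a point $s_{\nu}$, and is constant afterwards. For $s\leq s_{\nu}$ the optimal $p$ is unique. It is obtained by raising the \textit{second} extremum of $\sqrt{t}\,p(t)$ while all the others keep the modulus $s$ (Theorem~\ref{thm1}). The sequence $(2\nu+1)s_{\nu}$, $\nu\geq5$, decreases strictly to a constant $\kappa_{\ast}\approx1.68$ given by elliptic integrals, and
\begin{equation}\label{new}
\kappa_{\ast}<(2\nu+1)s_{\nu}<1.92.
\end{equation}
The rescaled curves also decrease to an explicit limit (Theorem~\ref{thm2} and Table~\ref{tab}). Finally, the constants~\eqref{consts} bound the error of polynomial regularization methods, which are known to reach the optimal order $\sqrt{\varepsilon}$ at noise level $\varepsilon$ in $O(\varepsilon^{-1/2})$ steps under a source condition of order $\frac12$~\cite{Hanke}. For this source condition and $0<\varepsilon<1$, Theorem~\ref{thm3} gives the exact number of steps needed to reach the minimax error itself.

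\begin{table}[htbp]
\centering
\begin{tabular}{@{} lcccc @{}}
\toprule
$k^{2}$ & 0.1 & 0.2 & 0.3 & $k_{\ast}^{2}\approx0.382$\\
\midrule
$\kappa(k)=(2\nu+1)s$ & 1.113 & 1.259 & 1.456 & 1.680\\
$\lim_{\nu\to\infty}\Gamma_{\nu}(s)$ & 0.294 & 0.272 & 0.256 & 0.250\\
\bottomrule
\end{tabular}
\caption{Rounded values of the limit curve in Theorem~\ref{thm2}.}
\label{tab}
\end{table}

Smoothers have been optimized for a different, single functional in~\cite{Lottes,DDFMT}. Our extremal polynomials are of Zolotarev type: they belong to the class studied by Peherstorfer and Schiefermayr~\cite{PS,Schiefermayr}, for which period relations such as those used below are a classical tool. An elliptic trade-off curve for another problem, bounded polynomial inversion, was recently found by Wu~\cite{Wu}. We are not aware of earlier work on~\eqref{Gamma}.

\section{Preliminaries}

This section constructs the extremal polynomials and describes their dependence on the parameters. Throughout, $n:=2\nu+1$, and $\mathcal{F}_{\nu}$ is the set of odd real polynomials $f$ of degree at most $n$ with $f'(0)=1$. The substitution $f(x)=xp(x^{2}/L^{2})$ gives
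\begin{equation}\label{scaled}
\Gamma_{\nu}(1/L)=\min\Big\{\sup_{0<x\leq L}|g_{f}(x)|:f\in\mathcal{F}_{\nu},\ |f|\leq1\text{ on }[0,L]\Big\},
\end{equation}
where $g_{f}(x):=(x-f(x))/x^{2}$. Thus $\Gamma_{\nu}$ is nonincreasing, and $\Gamma_{\nu}\geq\frac14$ because $g_{f}(2)\geq\frac14$.

The first lemma is standard; it follows from the vanishing of a divided difference.

\begin{lemma}\label{alt}
A real polynomial of degree at most $m$ that is alternately nonnegative and nonpositive at $m+2$ increasing points is identically zero.
\end{lemma}

Let $\mathcal{R}_{\nu}$ be the open subset of $\mathcal{F}_{\nu}$ on which $f'(x)=\prod_{j=1}^{\nu}(1-x^{2}/x_{j}^{2})$ with $0<x_{1}<\dots<x_{\nu}$. We parametrize it by the critical values $v_{j}=f(x_{j})$, which leads to an equation of Loewner type.

\begin{lemma}\label{crit}
The map $f\mapsto(v_{1},\dots,v_{\nu})$ is a diffeomorphism of $\mathcal{R}_{\nu}$ onto the set $\{0<v_{1}>v_{2}<v_{3}>\cdots\}$, and
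\begin{equation}\label{var}
\frac{\partial f}{\partial v_{j}}=\lambda_{j}\frac{x^{3}f'(x)}{x^{2}-x_{j}^{2}},\qquad\lambda_{j}:=\frac{2}{x_{j}^{2}f''(x_{j})}.
\end{equation}
If $z$ is a critical point $x_{i}$ with $i\neq j$, or a simple nonzero complex solution of $f(z)=\mathrm{const}$, then
\begin{equation}\label{flow}
\frac{\partial\log z}{\partial v_{j}}=-\lambda_{j}\frac{z^{2}}{z^{2}-x_{j}^{2}}.
\end{equation}
\end{lemma}

\begin{proof}
We use a theorem of Davis~\cite{Davis}. If the consecutive differences of $m\geq2$ real numbers are nonzero and alternate in sign, then there is a real polynomial of degree $m+1$ with $m$ real critical points at which it takes these values, in order. It is unique up to an increasing affine change of the variable.

Let $F$ be such a polynomial for $-v_{\nu},\dots,-v_{1},v_{1},\dots,v_{\nu}$. Then $-F(-x)$ is another one with the same leading coefficient, so it is a translate of $F$. Hence a translate of $F$ is odd, and the condition $f'(0)=1$ fixes the scale. The map is therefore bijective. Its differential sends $x^{3}r(x^{2})$, $\deg r<\nu$, to its values at $x_{1},\dots,x_{\nu}$, and is invertible. The right-hand side of~\eqref{var} has this form and equals $\delta_{ij}$ at $x_{i}$, which proves~\eqref{var}. Differentiating $f'(z)=0$ or $f(z)=\mathrm{const}$ gives~\eqref{flow}.
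\end{proof}

For $\nu\geq5$ and $-1\leq h<1$, let $f_{\nu,h}\in\mathcal{R}_{\nu}$ have the critical values
\begin{displaymath}
1,\ h,\ 1,\ -1,\ 1,\ -1,\ \dots,\ (-1)^{\nu+1}.
\end{displaymath}
We write $c:=x_{2}$, and denote by $L=L_{\nu}(h)=x_{\nu+1}$ the point beyond $x_{\nu}$ where $f_{\nu,h}=(-1)^{\nu}$. Then $|f_{\nu,h}|\leq1$ on $[0,L]$. Let $\eta(y)\in[x_{1},c]$ and $\xi(y)\in[x_{3},x_{4}]$ be the solutions of $f_{\nu,h}=y$, for $y\in[h,1]$ and $y\in[-1,1]$ respectively. The case $h=-1$ is the Chebyshev one:
\begin{equation}\label{cheb}
f_{\nu,-1}(x)=(-1)^{\nu}T_{n}(x/n),\qquad x_{j}=n\sin\frac{(2j-1)\pi}{2n},\qquad L=n.
\end{equation}

Let $h>-1$ and $f=f_{\nu,h}$. As a polynomial in $x^{2}$, the function $1-f^{2}$ has degree $n$ and exactly $n-2$ positive zeros, counted with multiplicity. It has no other real zeros, since $f^{2}\leq0$ on the imaginary axis. So there is a unique $w$ in the open first quadrant such that
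\begin{equation}\label{pell}
1-f^{2}=\Big(1-\frac{x^{2}}{L^{2}}\Big)R(x)\prod_{j\leq\nu,\,j\neq2}\Big(1-\frac{x^{2}}{x_{j}^{2}}\Big)^{2},\quad R(x):=\Big(1-\frac{x^{2}}{w^{2}}\Big)\Big(1-\frac{x^{2}}{\bar{w}^{2}}\Big).
\end{equation}
Equivalently, $(1-x^{2}/c^{2})^{2}(1-f^{2})=(1-x^{2}/L^{2})Rf'^{2}$, and the leading coefficients give
\begin{equation}\label{ratio}
n/L=|w|^{2}/c^{2}.
\end{equation}

\begin{lemma}\label{inh}
Let $\nu\geq5$.
\begin{enumerate}
\item[\rm(a)] As $h$ increases, $x_{1}$ increases strictly, while $c$, $L$, $\xi(y)$, and $x_{j}/L$ $(3\leq j\leq\nu)$ decrease strictly.
\item[\rm(b)] There is a unique $h_{\nu}\in(-1,1)$ for which $x_{1}=2$. If $h\leq h_{\nu}$, then $1<x_{1}\leq2<c<\frac{3\pi}{2}$.
\item[\rm(c)] If $h>-1$, then $\re w^{2}<c^{2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Here $\lambda:=\lambda_{2}>0$. All the claims except the one on $c$ follow from~\eqref{flow}, because $z^{2}/(z^{2}-c^{2})$ is negative on $(0,c)$, and is positive and decreasing on $(c,\infty)$. For $h>-1$ we get $L<n$, hence $|w|>c$ by~\eqref{ratio}, and so $\re\frac{w^{2}}{w^{2}-c^{2}}>0$. By~\eqref{flow}, $|w|$ decreases, and therefore so does $c^{2}=|w|^{2}L/n$.

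(b) At $h=-1$ we have $1<x_{1}<\frac{\pi}{2}$ and $c<\frac{3\pi}{2}$. As $h\to1$, the $x_{j}$ converge monotonically to positive limits, and $f$ tends to a nonconstant polynomial. It equals $1$ between $\lim x_{1}$ and $\lim x_{3}$, so $x_{1},x_{2},x_{3}$ have a common limit $a$. Then
\begin{displaymath}
1\leq\int_{0}^{a}(1-x^{2}/a^{2})^{3}\,dx=\tfrac{16}{35}a,
\end{displaymath}
which gives $a>2$. Now apply (a).

(c) Write $f=\alpha(x^{n}-\beta x^{n-2}+\cdots)$. Then $\sum_{j\leq\nu}x_{j}^{2}=\frac{n-2}{n}\beta$, and the zeros of $1-f^{2}$ in the variable $x^{2}$ add up to $2\beta$. By~\eqref{pell},
\begin{displaymath}
2(c^{2}-\re w^{2})=L^{2}-\tfrac{4}{n}\beta=:\Delta.
\end{displaymath}
The two leading coefficients in~\eqref{var} give $\partial_{h}\alpha=n\lambda\alpha$ and $\partial_{h}\beta=-2\lambda\beta-n\lambda c^{2}$. Together with~\eqref{flow}, this yields
\begin{displaymath}
\partial_{h}\Delta+2\lambda\Delta=2\lambda c^{2}\,\frac{L^{2}-2c^{2}}{L^{2}-c^{2}}.
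\end{displaymath}
The right-hand side is positive, since $c/L<x_{3}/L\leq\sin\frac{5\pi}{2n}<\frac{1}{\sqrt{2}}$. As $\Delta=0$ at $h=-1$, we obtain $\Delta>0$ for $h>-1$.
\end{proof}

To compare consecutive degrees, we send the last critical value to infinity.

\begin{lemma}\label{innu}
Fix $h\in(-1,1)$. As $\nu\geq5$ increases, $\eta(y)$ and $\xi(y)$ increase strictly and $n/L$ decreases strictly. In particular, $h_{\nu+1}<h_{\nu}$.
\end{lemma}

\begin{proof}
For $\omega\geq1$, let $F_{\omega}\in\mathcal{R}_{\nu+1}$ have the critical values of $f_{\nu,h}$ followed by $(-1)^{\nu}\omega$. Then $F_{1}=f_{\nu+1,h}$. We first show that $F_{\omega}\to f_{\nu,h}$ as $\omega\to\infty$. By Lemma~\ref{crit} and the implicit function theorem, there is a continuous family $f_{\delta}\in\mathcal{F}_{\nu}$ with $f_{0}=f_{\nu,h}$ such that $f_{\delta}-(-1)^{\nu}\delta x^{n+2}$ has the critical values of $f_{\nu,h}$ at points near $x_{1},\dots,x_{\nu}$. For small $\delta>0$ it has one more positive critical point, with value $(-1)^{\nu}\omega(\delta)$. Both this point and $\omega(\delta)$ tend to $+\infty$ as $\delta\to0$. By uniqueness this polynomial is $F_{\omega(\delta)}$, which proves the convergence.

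Let $b$ be the last critical point of $F_{\omega}$. Equation~\eqref{flow} becomes
\begin{displaymath}
\partial_{\omega}\log z=-\mu\frac{z^{2}}{b^{2}-z^{2}},\qquad\mu:=|\lambda_{\nu+1}|.
\end{displaymath}
Hence $\eta(y)$ and $\xi(y)$ decrease strictly in $\omega$, as required. Since $x_{1}=\eta(1)$, we also get $h_{\nu+1}<h_{\nu}$.

Counting zeros as before, we see that $1-F_{\omega}^{2}$ has exactly one nonreal pair $w^{2},\bar{w}^{2}$ of zeros in $x^{2}$. With $\zeta:=w^{2}/c^{2}$ and $\vartheta:=c^{2}/b^{2}\in(0,1)$,
\begin{displaymath}
\partial_{\omega}\log\zeta=\frac{2\mu\vartheta}{1-\vartheta}\cdot\frac{1-\zeta}{1-\vartheta\zeta}.
\end{displaymath}
If $\zeta=1+i\tau$ with $\tau$ real, then $\re\partial_{\omega}\zeta$ is a positive multiple of $\tau^{2}>0$. So once $\re\zeta\geq1$, this persists for all larger $\omega$, contradicting Lemma~\ref{inh}(c) in the limit. Thus $\re\zeta<1$ for all $\omega$, and
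\begin{displaymath}
\re\big[(1-\zeta)(1-\vartheta\bar{\zeta})\big]=(1-\re\zeta)(1-\vartheta\re\zeta)+\vartheta(\operatorname{Im}\zeta)^{2}>0.
\end{displaymath}
Therefore $|\zeta|$ increases strictly in $\omega$, and~\eqref{ratio} gives the claim on $n/L$.
\end{proof}

The last two lemmas reduce the next inequality to a single polynomial.

\begin{lemma}\label{parab}
If $\nu\geq5$ and $-1\leq h\leq h_{\nu}$, then $x_{4}\geq2+2\sqrt{2}$ and $f_{\nu,h}(x)\geq x-\frac14x^{2}$ on $[x_{3},L]$.
\end{lemma}

\begin{proof}
It suffices to show that $\xi(y)\geq2+2\sqrt{1-y}$ for $|y|\leq1$, since $x-\frac14x^{2}\leq-1$ for $x\geq2+2\sqrt{2}$. By Lemmas~\ref{inh} and~\ref{innu}, $\xi(y)$ does not increase when $(\nu,h)$ is replaced successively by $(\nu,h_{\nu})$, $(5,h_{\nu})$, and $(5,h_{5})$. So we need only prove that $f:=f_{5,h_{5}}$ satisfies $f(x)\geq x-\frac14x^{2}$ on $[x_{3},x_{4}]$.

\textit{A comparison polynomial}: Given a polynomial $r$, put $P(u):=u+2-2u(u+1)^{2}r(u^{2})$ and define $q$ by
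\begin{equation}\label{q}
\begin{split}
q(2u)&:=2u-\tfrac32u^{3}+\tfrac12u^{5}-u^{3}(u^{2}-1)^{2}r(u^{2})\\
&\phantom{:}=1-(u-1)^{2}+\tfrac12(u-1)^{2}u^{2}P(u).
\end{split}
\end{equation}
Take $r(t)=0.198-0.028t+0.00128t^{2}$, so that $q\in\mathcal{F}_{5}$. We claim that
\begin{equation}\label{qprop}
x-\tfrac14x^{2}\leq q(x)\leq1\ \text{ on }[0,5],\qquad q(5)<-1,\qquad q(6)>1.
\end{equation}
The last two inequalities follow from $P(2.5)=0.02875$ and $P(3)=0.23072$. The first means that $0\leq u^{2}P\leq2$ on $[0,2.5]$. We have $(u^{2}P)'=uN$, where
\begin{align*}
N(u)={}&4+1.812u-3.168u^{2}-1.7u^{3}+0.672u^{4}\\
&+0.37408u^{5}-0.04096u^{6}-0.02304u^{7}.
\end{align*}
By Descartes' rule, $N$ has at most three positive zeros. Its signs at $1.34$, $1.35$, $2$, $2.5$, $+\infty$ are $+,-,-,+,-$. Hence the only critical points of $u^{2}P$ in $(0,2.5)$ are a maximum in $(1.34,1.35)$ and a minimum in $(2,2.5)$.

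On $[1.34,1.35]$ we have $N<0.17$, because $N(1.34)<0.02$ and the positive terms grow by less than $0.15$ in total. Since $1.34^{2}P(1.34)<1.997$, the maximum is below $1.997+0.01\cdot1.35\cdot0.17<2$. For $0\leq z\leq0.2$, we have
\begin{align*}
P(2.5-2.5z)={}&(0.02875-0.82875z+5.9875z^{2})+z^{3}(15.3125-42.96875z)\\
&+z^{5}(35.09375-12.1875z+1.5625z^{2}).
\end{align*}
All three brackets are positive, the first because its discriminant is negative. So the minimum is positive, and~\eqref{qprop} holds.

\textit{Comparison}: Suppose that $f(z)<z-\frac14z^{2}$ for some $z\in[x_{3},x_{4}]$. Then $2<x_{3}<z<5$. Both $f$ and $q$ have value $1$ and derivative $0$ at $2$, so $f-q=x^{3}(x^{2}-4)^{2}d(x^{2})$ with $\deg d\leq2$. Note that $f\leq1$ on $[0,\infty)$ and $f(x_{5})=1$. By~\eqref{qprop}, the values of $f-q$ at $x_{3}<z<\min\{5,x_{5}\}<6$ are respectively $\geq0$, $<0$, $\geq0$, $<0$. This contradicts Lemma~\ref{alt}.
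\end{proof}

\section{Main results}

We first solve problem~\eqref{Gamma}. Put $s_{\nu}:=1/L_{\nu}(h_{\nu})<\frac12$. By Lemma~\ref{inh}, $h\mapsto1/L_{\nu}(h)$ is an increasing bijection of $[-1,h_{\nu}]$ onto $[\frac1n,s_{\nu}]$.

\begin{theorem}\label{thm1}
Let $\nu\geq5$, $-1\leq h\leq h_{\nu}$, and $s=1/L_{\nu}(h)$. The unique minimizer in~\eqref{Gamma} is
\begin{displaymath}
p(t)=\frac{s}{\sqrt{t}}\,f_{\nu,h}\Big(\frac{\sqrt{t}}{s}\Big),\qquad\text{and}\qquad\Gamma_{\nu}(s)=\gamma_{\nu}(h):=\max_{x_{1}\leq x\leq c}\frac{x-f_{\nu,h}(x)}{x^{2}}.
\end{displaymath}
The function $\Gamma_{\nu}$ decreases strictly from $\frac{C_{\nu}}{2\nu+1}$ to $\frac14$ on $[\frac1n,s_{\nu}]$, and equals $\frac14$ on $[s_{\nu},\frac12]$.
\end{theorem}

\begin{proof}
Write $f=f_{\nu,h}$, $g=g_{f}$, and $\gamma=\gamma_{\nu}(h)$. We have $g\geq0$ on $(0,L]$, because $f'\leq1$ on $[0,x_{1}]$ and $f\leq1<x_{1}$.

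(i) \textit{The maximum of $g$}: The function $H:=x^{3}g'=2f-xf'-x$ satisfies
\begin{displaymath}
H'=f'-xf''-1,\qquad H''=-xf''',\qquad H(0)=H'(0)=0.
\end{displaymath}
All zeros of $f'$ are real and simple. By Rolle's theorem, $f''$ has exactly one zero $z_{2}$ in $(0,c]$, with $z_{2}>x_{1}$, and $f'''$ has exactly one zero $z_{1}$ in $(0,z_{2})$. Also $f'''(0)<0$. Thus $H$ is strictly convex on $[0,z_{1}]$ and strictly concave on $[z_{1},z_{2}]$. It decreases strictly on $[z_{2},c]$, where $f'\leq0\leq f''$. So $H$ is positive near $0$, has at most one zero in $(0,c]$, and is negative after that zero.

Hence $g$ has a unique maximum point $x_{0}$ in $(0,c]$. Since $H(x_{1})=2-x_{1}$, we have $x_{0}\in(x_{1},c]$ if $h<h_{\nu}$, whereas $x_{0}=2$ and $\gamma=\frac14$ if $h=h_{\nu}$. In either case $\gamma\geq g(2)\geq\frac14$. On $[c,x_{3}]$ the function $f$ increases and $x-\gamma x^{2}$ decreases, so $g\leq\gamma$ there. On $[x_{3},L]$, Lemma~\ref{parab} gives $g\leq\frac14$. Therefore $\sup_{(0,L]}|g|=\gamma$.

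(ii) \textit{Optimality and uniqueness}: Let $\tilde{f}$ be admissible in~\eqref{scaled}, with $g_{\tilde{f}}\leq\gamma$ on $(0,L]$. If $h<h_{\nu}$, then $f-\tilde{f}=x^{3}d(x^{2})$, $\deg d\leq\nu-1$, is alternately nonnegative and nonpositive at the $\nu+1$ points $x_{1},x_{0},x_{3},\dots,x_{\nu+1}$. If $h=h_{\nu}$, then $x-\frac14x^{2}\leq\tilde{f}\leq1$ forces $\tilde{f}(2)=1$ and $\tilde{f}'(2)=0$. In this case $f-\tilde{f}=x^{3}(x^{2}-4)^{2}d(x^{2})$, $\deg d\leq\nu-3$, alternates in the same way at the $\nu-1$ points $x_{3},\dots,x_{\nu+1}$. In both cases Lemma~\ref{alt} gives $\tilde{f}=f$.

(iii) \textit{Monotonicity}: If $s<s'\leq s_{\nu}$, the minimizer in~\eqref{scaled} for $s$ is admissible for $s'$ but differs from the unique minimizer for $s'$. Hence $\Gamma_{\nu}(s')<\Gamma_{\nu}(s)$. The last assertion holds because $\Gamma_{\nu}$ is nonincreasing and at least $\frac14$.
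\end{proof}

Next, let $K=K(k)$ and $E=E(k)$ be the complete elliptic integrals of modulus $k$. On the interval $\mathcal{I}:=\{k\in(0,1):9(2E-K)^{3}\geq4K\}$, define
\begin{gather*}
\kappa=\kappa(k):=\frac{K}{2E-K},\qquad\rho=\rho(k):=3(2E-K),\\
\phi_{k}(x):=\int_{0}^{x}\frac{\rho^{2}-\kappa y^{2}}{\sqrt{(\rho^{2}-y^{2})^{2}+4k^{2}\rho^{2}y^{2}}}\,dy.
\end{gather*}
On $\mathcal{I}$, the function $\kappa$ increases strictly from $1$, $\rho$ decreases, and $\rho^{2}\geq4\kappa$.

\begin{theorem}\label{thm2}
The equation $\phi_{k}(2)=\frac{\pi}{2}$ has a unique root $k_{\ast}\in\mathcal{I}$. For $\nu\geq5$, the sequence $(2\nu+1)s_{\nu}$ decreases strictly to $\kappa_{\ast}:=\kappa(k_{\ast})$, and~\eqref{new} holds. Moreover, for each $k\in(0,k_{\ast}]$, the sequence $\Gamma_{\nu}\big(\frac{\kappa(k)}{2\nu+1}\big)$, $\nu\geq5$, decreases strictly to
\begin{displaymath}
\max_{x>0}\frac{x-\sin\phi_{k}(x)}{x^{2}}.
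\end{displaymath}
\end{theorem}

\begin{proof}
(i) \textit{Bounds for $ns_{\nu}$}: Lemmas~\ref{innu} and~\ref{inh} give
\begin{displaymath}
\frac{n}{L_{\nu}(h_{\nu})}>\frac{n+2}{L_{\nu+1}(h_{\nu})}>\frac{n+2}{L_{\nu+1}(h_{\nu+1})},
\end{displaymath}
so $ns_{\nu}$ decreases strictly. For $f_{5,h_{5}}$ we have $x_{4}/L\leq\sin\frac{7\pi}{22}$ and $x_{4}\geq2+2\sqrt{2}$, whence $11s_{5}<1.92$. As long as $x_{1}\leq1.8$, we have $x_{1}^{2}/(c^{2}-x_{1}^{2})<5$, and~\eqref{flow} gives $\partial_{h}\log(n/L)\geq\frac15\partial_{h}\log x_{1}$. Hence $\lim ns_{\nu}\geq(3.6/\pi)^{1/5}>1$.

(ii) \textit{Period relations}: Let $f=f_{\nu,h}$ with $-1<h\leq h_{\nu}$. Put $\kappa_{\nu}:=n/L$, $\rho_{\nu}:=|w|$, and $k_{\nu}:=\sin\arg w$. On the real and imaginary axes, let
\begin{displaymath}
D(x):=\frac{1-x^{2}/c^{2}}{\sqrt{R(x)}}=\frac{\rho_{\nu}^{2}-\kappa_{\nu}x^{2}}{\sqrt{(\rho_{\nu}^{2}-x^{2})^{2}+4k_{\nu}^{2}\rho_{\nu}^{2}x^{2}}},
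\end{displaymath}
with the positive square root. By~\eqref{pell}, on $[0,L]$ we have
\begin{displaymath}
f=\sin\phi,\qquad\phi(x):=\int_{0}^{x}\frac{D(y)\,dy}{\sqrt{1-y^{2}/L^{2}}}.
\end{displaymath}
In $(0,L)$, the function $\cos\phi$ vanishes only at the $x_{j}$ with $j\neq2$, and changes sign there. Hence $\phi(x_{1})=\frac{\pi}{2}$ and $\phi(x_{j})=\frac{\pi}{2}-(j-3)\pi$ for $j\geq3$. In particular $\phi(L)=3\pi-\frac{n\pi}{2}$, that is,
\begin{equation}\label{per1}
\int_{0}^{L}\frac{D(x)+\kappa_{\nu}}{\sqrt{1-x^{2}/L^{2}}}\,dx=3\pi.
\end{equation}
For $X>L$, identity~\eqref{pell} also gives
\begin{displaymath}
\operatorname{arsinh}|f(iX)|=\int_{0}^{X}\frac{D(iy)\,dy}{\sqrt{1+y^{2}/L^{2}}},\quad\operatorname{arcosh}|f(X)|=-\int_{L}^{X}\frac{D(x)\,dx}{\sqrt{x^{2}/L^{2}-1}}.
\end{displaymath}
The difference of these two expressions tends to $0$ as $X\to\infty$, and so does $\operatorname{arsinh}\frac{X}{L}-\operatorname{arcosh}\frac{X}{L}$. Therefore
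\begin{equation}\label{per2}
\int_{0}^{\infty}\frac{D(iy)-\kappa_{\nu}}{\sqrt{1+y^{2}/L^{2}}}\,dy=-\int_{L}^{\infty}\frac{D(x)+\kappa_{\nu}}{\sqrt{x^{2}/L^{2}-1}}\,dx.
\end{equation}

(iii) \textit{Passage to the limit}: Let $\nu\to\infty$, with $h\in(-1,h_{\nu}]$ chosen so that $\kappa_{\nu}\to\bar{\kappa}>1$. By~\eqref{ratio}, Lemma~\ref{inh}(b), and (i), we have $2<\rho_{\nu}<7$. Pass to a subsequence along which $\rho_{\nu}\to\bar{\rho}$ and $k_{\nu}\to k\in[0,1]$. For $x,y\geq14$, the numerators in~\eqref{per1} and~\eqref{per2} are uniformly $O(x^{-2})$ and $O(y^{-2})$. So the parts of the left-hand integrals beyond $X\geq14$ are uniformly $O(1/X)$, and the right-hand side of~\eqref{per2} is $O(1/L)$.

We have $D(x)\leq1$ and $D(iy)\geq0$. If $k=0$, then the limit of $D(x)$ has a negative nonintegrable singularity at $\bar{\rho}$, because $\bar{\kappa}>1$. If $k=1$, then the limit of $D(iy)$ has a positive one. By Fatou's lemma, these cases contradict~\eqref{per1} and~\eqref{per2}, respectively. Thus $0<k<1$, and we may take limits under the integral signs.

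For $Q(\tau)=(1+\tau^{2})^{2}-4k^{2}\tau^{2}$, the substitution $\tau=\tan\frac{\theta}{2}$ gives the standard formulas
\begin{displaymath}
\int_{0}^{\infty}\frac{d\tau}{\sqrt{Q}}=K,\qquad\int_{0}^{\infty}\Big(1-\frac{\tau^{2}}{\sqrt{Q}}\Big)d\tau=2E-K.
\end{displaymath}
With primes referring to the modulus $\sqrt{1-k^{2}}$, the limits of~\eqref{per2} and~\eqref{per1} are therefore
\begin{displaymath}
K-\bar{\kappa}(2E-K)=0,\qquad\bar{\rho}\big[K'+\bar{\kappa}(2E'-K')\big]=3\pi.
\end{displaymath}
Legendre's relation $EK'+E'K-KK'=\frac{\pi}{2}$ turns these into $\bar{\kappa}=\kappa(k)$ and $\bar{\rho}=\rho(k)$. Also $k\in\mathcal{I}$, since $\bar{\rho}^{2}/\bar{\kappa}=\lim c^{2}\geq4$. As $\bar{\kappa}$ determines $k$, we conclude that $\phi\to\phi_{k}$ locally uniformly along the whole sequence.

(iv) \textit{The constant $\kappa_{\ast}$}: Apply (iii) with $h=h_{\nu}$, so that $\phi(2)=\frac{\pi}{2}$. We find that $\lim ns_{\nu}=\kappa(k)$ for some $k\in\mathcal{I}$ with $\phi_{k}(2)=\frac{\pi}{2}$. For fixed $x\in(0,2)$, the number $\theta:=\kappa x^{2}/\rho^{2}\in(0,1)$ increases with $k\in\mathcal{I}$, and
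\begin{displaymath}
\frac{1}{\phi_{k}'(x)^{2}}=\Big(1+\frac{(1-\kappa^{-1})\theta}{1-\theta}\Big)^{2}+\frac{4k^{2}x^{2}}{\rho^{2}(1-\theta)^{2}}.
\end{displaymath}
So $\phi_{k}(2)$ decreases strictly on $\mathcal{I}$, and the root is unique.

(v) \textit{The limit curve}: Fix $k\in(0,k_{\ast}]$. Since $1<\kappa(k)<ns_{\nu}$, there is an $h\in(-1,h_{\nu})$ with $n/L_{\nu}(h)=\kappa(k)$. The value of the limit follows from (iii) and Theorem~\ref{thm1}, because $L\to\infty$ and the maximum point $x_{0}$ stays in $[1,\frac{3\pi}{2}]$.

Let $h'$ be the corresponding parameter for $\nu+1$. Then $h<h'<h_{\nu+1}$ by Lemma~\ref{innu}, so $\gamma_{\nu+1}(h')<\gamma_{\nu+1}(h)$. It remains to show that $\gamma_{\nu+1}(h)\leq\gamma_{\nu}(h)$. Write $\gamma_{\nu+1}(h)=(x_{0}-y)/x_{0}^{2}$ with $y=f_{\nu+1,h}(x_{0})$, and let $\eta=\eta(y)$ refer to $f_{\nu,h}$. By Lemma~\ref{innu}, $\eta<x_{0}$. The maximum of $(x-y)/x^{2}$ on $[\eta,\infty)$ is attained at $z=\max\{\eta,2y\}$. As $z\in[\eta,c]$, we have $f_{\nu,h}(z)\leq y$. Hence $\gamma_{\nu}(h)\geq(z-y)/z^{2}\geq\gamma_{\nu+1}(h)$.
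\end{proof}

We turn to regularization. Let $B$ be a real matrix with $\|B\|\leq1$, and let $A=B^{T}B$. A vector $z=B^{T}v$, $\|v\|\leq1$, is to be recovered from $Bz+e$, $\|e\|\leq\varepsilon$. The $\nu$-step method with residual polynomial $p(t)=1-t\tilde{p}(t)\in\mathcal{P}_{\nu}$ returns $\tilde{p}(A)B^{T}(Bz+e)$. Let $W(p,\varepsilon)$ be the supremum of its error over all such $B$ (of any size), $v$, and $e$. The scalar example $B=\sqrt{\varepsilon}$, $z=\pm\sqrt{\varepsilon}$, with zero data, shows that no method of any kind can guarantee an error below $\sqrt{\varepsilon}$.

The usual estimate is $W(p,\varepsilon)\leq\sigma(p)+\varepsilon C(p)$. For $\varepsilon<1$, its right-hand side equals $\sqrt{\varepsilon}$ when $\sigma(p)=\frac12\sqrt{\varepsilon}$ and $\sigma(p)C(p)=\frac14$. Theorem~\ref{thm2} thus provides minimax methods with $\nu\sim\kappa_{\ast}\varepsilon^{-1/2}$. A smaller degree suffices if the two terms are treated jointly. Put
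\begin{displaymath}
J(\varepsilon):=\int_{0}^{\infty}\frac{dy}{\sqrt{(1+y)(1+\varepsilon^{2}y^{2})}}\bigg/\int_{0}^{1}\frac{dy}{\sqrt{(1-y)(1+\varepsilon^{2}y^{2})}}.
\end{displaymath}

\begin{theorem}\label{thm3}
Let $\nu\geq1$ and $0<\varepsilon<1$. There is a $p\in\mathcal{P}_{\nu}$ with $W(p,\varepsilon)=\sqrt{\varepsilon}$ if and only if $2\nu\geq J(\varepsilon)$. As $\varepsilon\to0$, the least such $\nu$ is asymptotic to $\frac12K(1/\sqrt{2})\,\varepsilon^{-1/2}\approx0.927\,\varepsilon^{-1/2}$.
\end{theorem}

\begin{proof}
(i) \textit{Reduction}: This step follows the usual description of optimal recovery methods by a quadratic inequality (cf.~\cite{MM,Osipenko}). Let $L:=\varepsilon^{-1/2}$ and $m(x):=p(\varepsilon x^{2})$. The error is $p(A)B^{T}v-\tilde{p}(A)B^{T}e$. By duality and the spectral theorem,
\begin{displaymath}
\frac{W(p,\varepsilon)}{\sqrt{\varepsilon}}=\sup_{\mu}\bigg[\Big(\int x^{2}m^{2}\,d\mu\Big)^{1/2}+\Big(\int\frac{(1-m)^{2}}{x^{2}}\,d\mu\Big)^{1/2}\bigg],
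\end{displaymath}
where $\mu$ runs over finitely supported probability measures on $[0,L]$. We claim that this is at most $1$ if and only if
\begin{equation}\label{quad}
x^{2}m^{2}+(1-m)^{2}/x^{2}\leq\tfrac12\quad\text{on }(0,L].
\end{equation}
Sufficiency follows from the Cauchy--Schwarz inequality. Conversely, point masses give $xm+(1-m)/x\leq1$, with equality at the interior point $x=1$. Differentiating there, we get $m(1)=\frac12$. Now take $\mu=(1-\tau)\delta_{1}+\tau\delta_{x}$ and differentiate at $\tau=0$ to obtain~\eqref{quad}.

After multiplication by $x^{2}(1+x^{4})$, inequality~\eqref{quad} reads $[1-(1+x^{4})m]^{2}\leq\frac12x^{2}(1-x^{2})^{2}$. This means that
\begin{displaymath}
1-(1+x^{4})m=\tfrac{1}{\sqrt{2}}\,x(1-x^{2})G(x)
\end{displaymath}
for an odd real polynomial $G$ of degree at most $n$ with $|G|\leq1$ on $[0,L]$. Such a $G$ comes from some $p\in\mathcal{P}_{\nu}$ exactly when $G(e^{i\pi/4})=1$, that is, when
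\begin{displaymath}
G(x)=\tfrac{1}{\sqrt{2}}\,x(1-x^{2})+x(1+x^{4})r(x^{2}),\qquad\deg r\leq\nu-2.
\end{displaymath}
Let $M(\ell)$ be the least uniform norm of these polynomials on $[0,\ell]$. The function $M$ is continuous, nondecreasing, and unbounded. The choice $r=0$ gives $M(\ell)<1$ for $\ell<\sqrt{2}$. We have to decide when $M(L)\leq1$.

(ii) \textit{The extremal polynomial}: Let $M(\ell)=1$. By the alternation theorem, a minimizer $G$ takes the values $\pm1$ alternately at points $0<y_{1}<\dots<y_{\nu}\leq\ell$. In the variable $x^{2}$, the polynomial $1-G^{2}$ has degree at most $n$. It vanishes at $\pm i$ and at $y_{\nu}^{2}$, and has multiple zeros at $y_{1}^{2},\dots,y_{\nu-1}^{2}$. This accounts for all its zeros, so $y_{\nu}=\ell$ and
\begin{displaymath}
1-G^{2}=\Pi S^{2},\qquad\Pi:=(1-x^{2}/\ell^{2})(1+x^{4}),\qquad S:=\prod_{j<\nu}(1-x^{2}/y_{j}^{2}).
\end{displaymath}
Replacing $G$ by $-G$ if necessary, assume that $G(y_{1})=1$. The quotient $G'/S$ is a quadratic polynomial. The function $\psi(x):=\int_{0}^{x}G'/(S\sqrt{\Pi})$ satisfies $\sin\psi=G$ and $\cos\psi=S\sqrt{\Pi}$. Following the sign changes of $S$, we find that $\psi>-\frac{\pi}{2}$ on $[0,\ell]$ and $\psi(\ell)=(2\nu-1)\frac{\pi}{2}$. Moreover, $\re\psi=\psi(\ell)$ on $[\ell,\infty)$, and $\re\psi=0$ on the imaginary axis.

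(iii) \textit{The period relation}: In the open first quadrant $\Omega$, the only solution of $G^{2}=1$ and the only branch point of $\psi$ is $e^{i\pi/4}$. The value $\psi_{0}$ of $\psi$ there is an odd multiple of $\frac{\pi}{2}$. Both $\psi-\psi_{0}$ and $\sqrt{\Pi}$ change sign around this point. Hence $(\psi-\psi_{0})/\sqrt{\Pi}$ is holomorphic in $\Omega$, and it is $O(|x|^{-3}\log|x|)$ at infinity. Its integrals along the two boundary rays are therefore equal. Since $\sqrt{\Pi}=-i|\Pi|^{1/2}$ on $(\ell,\infty)$, their imaginary parts give
\begin{equation}\label{per3}
(\psi(\ell)-\psi_{0})I_{+}=-\psi_{0}I_{-},\quad I_{+}:=\int_{\ell}^{\infty}\frac{dx}{\sqrt{|\Pi(x)|}},\quad I_{-}:=\int_{0}^{\infty}\frac{dy}{\sqrt{\Pi(iy)}}.
\end{equation}
The substitution $x^{2}=\ell^{2}+y^{2}$ shows that $I_{+}<I_{-}$, so $\psi_{0}<0$.

Suppose that $\psi_{0}\leq-\frac{3\pi}{2}$. The function $\chi:=(\psi-\psi_{0})^{2}$ is holomorphic in $\Omega$ and has a zero there. It tends to infinity at infinity, and $|\chi|>\pi^{2}$ on $\partial\Omega$. By Rouch\'e's theorem, $\chi=\pi^{2}$ somewhere in $\Omega$. This gives a second solution of $G^{2}=1$, a contradiction. Thus $\psi_{0}=-\frac{\pi}{2}$, and~\eqref{per3} becomes $I_{-}/I_{+}=2\nu$. Replacing the variable by $\ell/\sqrt{y}$ in both integrals, we obtain $J(\ell^{-2})=2\nu$.

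(iv) \textit{Conclusion}: Multiply the numerator and denominator of $J$ by $\sqrt{\varepsilon}$. The numerator becomes $\int_{0}^{\infty}[(\varepsilon+y)(1+y^{2})]^{-1/2}dy$, which decreases in $\varepsilon$, while the denominator increases on $(0,1)$. So $J$ is strictly decreasing there, and the root $\ell$ of $M(\ell)=1$ is unique. It follows that $M(L)\leq1$ if and only if $L\leq\ell$, that is, $J(\varepsilon)\leq2\nu$. As $\varepsilon\to0$, the last integral tends to $2K(1/\sqrt{2})$ and the original denominator tends to $2$. This gives the asymptotic formula.
\end{proof}

\begin{remark}\rm
In terms of the Legendre polynomials $P_{j}$ and $\theta=4/\rho^{2}$,
\begin{displaymath}
\phi_{k}(2)=2\sum_{j\geq0}P_{j}(1-2k^{2})\,\theta^{j}\Big(\frac{1}{2j+1}-\frac{\kappa\theta}{2j+3}\Big).
\end{displaymath}
Near $k_{\ast}$ we have $\theta\approx0.4$. The series gives $\phi_{k}(2)\approx1.5756$ for $k^{2}=0.380$ and $\phi_{k}(2)\approx1.5703$ for $k^{2}=0.382$, so that $1.674<\kappa_{\ast}<1.681$.
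\end{remark}

\begin{remark}\rm
We have not determined the whole function $\Gamma_{\nu}$ for $\nu\leq4$, but it takes the value $\frac14$ if and only if $\nu\geq3$. Indeed, this value requires $f(2)=1$ and $f'(2)=0$. For $\nu\leq2$, these conditions force $f=x-\frac{3}{16}x^{3}+\frac{1}{64}x^{5}$, which exceeds $1$ just to the left of $2$ because $f''(2)=\frac14$. For $\nu\geq3$, take $r=\frac14$ in~\eqref{q}. For $0\leq u\leq1$ we have $q(2u)\leq2u$ and $u^{2}P=u^{2}(2-u^{2})+\frac12u^{3}(1-u^{2})\in[0,2]$. Hence the cubic $p(t)=1-\frac78t+\frac12t^{2}-\frac18t^{3}$ satisfies $\sigma(p)=C(p)=\frac12$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BBK} V.~Babenko, Y.~Babenko, and N.~Kriachko. Inequalities of Hardy--Littlewood--P\'olya type for functions of operators and their applications. arXiv:1510.01254, 2015.

\bibitem{BVV} M.~Brezina, P.~Van\v{e}k, and P.~S. Vassilevski. An improved convergence analysis of smoothed aggregation algebraic multigrid. \textit{Numer. Linear Algebra Appl.}, 19:441--469, 2012.

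\bibitem{DDFMT} P.~D'Ambra, F.~Durastante, S.~Filippone, S.~Massei, and S.~Thomas. Optimal polynomial smoothers for parallel AMG. arXiv:2407.09848, 2024.

\bibitem{Davis} C.~Davis. Extrema of a polynomial (Problem 4714). \textit{Amer. Math. Monthly}, 64(9), 1957.

\bibitem{GX} Guo and Xiang. A note on the upper bound in SA AMG convergence analysis. \textit{Numer. Linear Algebra Appl.}, 2014. Bound quoted from~\cite{XZ}.

\bibitem{Hanke} M.~Hanke. Accelerated Landweber iterations for the solution of ill-posed equations. \textit{Numer. Math.}, 60:341--373, 1991.

\bibitem{KS} N.~Kravitz and S.~Steinerberger. The smoothest average: Dirichlet, Fej\'er and Chebyshev. arXiv:2007.13700, 2020.

\bibitem{Lottes} J.~Lottes. Optimal polynomial smoothers for multigrid V-cycles. arXiv:2202.08830, 2022.

\bibitem{MM} A.~A. Melkman and C.~A. Micchelli. Optimal estimation of linear operators in Hilbert spaces from inaccurate data. \textit{SIAM J. Numer. Anal.}, 16:87--105, 1979.

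\bibitem{Osipenko} K.~Yu. Osipenko. Recovery of differential operators from a noisy Fourier transform. arXiv:2404.03917, 2024.

\bibitem{PS} F.~Peherstorfer and K.~Schiefermayr. Description of inverse polynomial images which consist of two Jordan arcs with the help of Jacobi's elliptic functions. \textit{Comput. Methods Funct. Theory}, 4:355--390, 2004.

\bibitem{Schiefermayr} K.~Schiefermayr. Inverse polynomial images consisting of an interval and an arc. arXiv:1306.6173, 2013.

\bibitem{Stechkin} S.~B. Stechkin. Best approximation of linear operators. \textit{Math. Notes}, 1:91--99, 1967.

\bibitem{Wu} H.~Wu. Degree and normalization frontiers for bounded QSVT inversion. arXiv:2611.23505, 2026.

\bibitem{XZ} X.~Xu and C.-S. Zhang. A new estimate for a quantity involving the Chebyshev polynomials of the first kind. arXiv:1804.02935, 2018.

\end{thebibliography}

\end{document}
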